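\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\renyi}{R\'{e}nyi }
\newcommand{\R}{\mathbb{R}}
\newcommand{\cTheta}{\widetilde{\Theta}}
\newcommand{\ctheta}{\tilde{\theta}}
\newcommand{\ctpen}{\tilde{L}}
\newcommand{\trace}{\mathrm{Tr}}
\newcommand{\Red}{\mathrm{Red}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Rin}{R_{\mathrm{in}}}
\newcommand{\Rout}{R_{\mathrm{out}}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\nbhd}{\mathcal{N}}

\newtheorem{theorem}{\indent Theorem}
\newtheorem{corollary}{\indent Corollary}
\newtheorem{definition}{\indent Definition}
\newtheorem{lemma}{\indent Lemma}

\begin{document}
\title{Limits of the Minimum Description Length Principle in Supervised
Learning with Unknown Design Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The relation between compression and prediction is studied for linear
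regression with Gaussian features and Gaussian noise. Barron and Cover's
theory bounds the risk of a minimum description length (MDL) estimator by
the redundancy of its two-stage code, provided that the code does not
depend on the features. We show that, when the feature covariance is
unknown, the shortest codes can be incompatible with learning. The main
result is a finite-sample inequality for every estimator of the
coefficient vector and every compact parameter set. If the covariance is
known only up to one weak factor, the worst-case in-sample and
out-of-sample squared errors satisfy
$4\sqrt{\Rout}(\sqrt{\Rout}+\sqrt{\Rin})\ge w^2/n$, up to an explicit
correction, where $w$ is the Gaussian width of the set. The correction is
negligible for large $n$ if the radius of the set is $O(w/\sqrt n)$ and
small compared with the noise level. The whole curve is attained
asymptotically for Euclidean balls. As an application, we consider
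covariance eigenvalues at most $j^{-\alpha}$, $1/2<\alpha<1$, and
coefficients in the unit ball of dimension $p\gg n^{1/(1-\alpha)}$. There,
a two-stage code has sublinear redundancy and stochastic gradient descent
learns at a polynomial rate. Yet no estimator with bounded mean training
error, and hence no MDL estimator with redundancy $O(n)$, is uniformly
consistent. Finally, for nondegenerate symmetric convex parameter sets, we
determine up to universal constants the best Hellinger risk of MDL
estimators with codewords in the set, under the same one-factor
uncertainty. It is the sum of an entropy term and a width term, truncated
at a constant.
\end{abstract}

\section{Introduction}\label{introduction}
Most learning methods select a hypothesis by its fit to the training data
and are then judged on new data. The minimum description length (MDL)
principle \cite{rissanen78,grunwald07} gives a reason why this should
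work, and Barron and Cover's theory (BC theory) \cite{barroncover91} makes
the reason precise. It bounds the risk of the estimator selected by a
two-stage code by the redundancy of that code. A shorter code thus comes
with a better guarantee.

In supervised learning only the labels are encoded, and the code may be
tailored to the features. Kawakita and Takeuchi \cite{kawakita16} observed
that this freedom shortens the code but breaks the proof of the risk bound
in random design. They repaired the proof by means of a typical set, and
obtained a risk bound for lasso with Gaussian features of unknown
covariance. Their aim was to justify the MDL principle in supervised
learning, and they named other learning methods as the next target. This
leads to a question which does not refer to any proof technique. Suppose
that a problem is learnable and that its labels have a short two-stage
description given the features. Is there always \emph{some} short
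two-stage code whose MDL estimator predicts well?

We show that the answer is negative in the model of \cite{kawakita16}
itself, and we identify the obstruction. Let $S$ be a compact set of
coefficient vectors with Gaussian width $w$ under a covariance $\Sigma_0$.
Suppose that the true covariance may contain one additional factor, whose
variance is at most $2/n$ of the total variance of $\Sigma_0$. Then the
worst-case risks of any estimator on the training features ($\Rin$) and on
new features ($\Rout$) satisfy
\begin{equation}\label{informal}
 4\sqrt{\Rout}\,\bigl(\sqrt{\Rout}+\sqrt{\Rin}\bigr)\ge(1-o(1))\frac{w^2}{n}.
\end{equation}
The $o(1)$ term is explicit. It vanishes as $n\to\infty$ if the radius of
$S$ is $O(w/\sqrt n)$ and is negligible compared with the noise level
(Theorem \ref{thm:main}). For an MDL estimator, $\Rin$ can be replaced by
a multiple of the redundancy per sample (Corollary \ref{cor:code}). The
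resulting lower bound on the risk \emph{increases} as the code becomes
shorter.

Three further results show what (\ref{informal}) means. First, it is sharp
along the whole curve, including the constant $4$. For a Euclidean ball
with $p\ge n^3$, either risk can be made $O(1/n)$ while their maximum stays
bounded away from zero (Theorem \ref{thm:sharp}). Second, the obstruction
occurs under a power-law bound on the spectrum with exponent in $(1/2,1)$.
This class is both compressible and learnable at dimension-free rates. In
high dimension, however, the training error of any uniformly consistent
estimator must diverge (Theorem \ref{thm:power}). This excludes every
two-stage code with redundancy $O(n)$, as well as ridge regression and
lasso under any tuning. Third, for symmetric convex parameter sets there is
no further obstruction. One feature-dependent two-stage code attains, up
to a constant factor and for losses truncated at the noise level, the sum
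of the classical entropy rate and our width term (Theorem
\ref{thm:convex}).

The closest earlier result is due to Ranade and Sahai \cite{ranade26}. In a
deterministic single-spike model with constant labels, they showed that a
predictor in the span of the training vectors may have to fit the data
very badly in order to generalize, and that stochastic gradient descent
(SGD) finds such a predictor. The qualitative phenomenon is therefore
theirs. Inequality (\ref{informal}) is information-theoretic. It covers all
estimators, all compact parameter sets and all nonsingular $\Sigma_0$ in
Gaussian random design, and it identifies the Gaussian width as the
governing quantity.

Section \ref{setting} fixes the setting and Section \ref{review} reviews
earlier work. The results are stated in Section \ref{results} and proved in
Section \ref{proofs}. Section \ref{conclusion} concludes. Standard Gaussian
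inequalities are collected in the Appendix.

\section{MDL Estimator in Gaussian Regression}\label{setting}
We observe $n$ independent pairs $(x_i,y_i)\in\R^p\times\R$ with
\[
 x_i\sim N(0,\Sigma),\qquad y_i=x_i^T\theta^*+\sigma\xi_i,
\]
where $\xi_i\sim N(0,1)$ is independent of $x_i$, $\Sigma$ is nonsingular
and $\sigma>0$ is known. In matrix form, $Y=X\theta^*+\sigma\xi$. An
\emph{estimator} $\hat\theta$ is any measurable map from $(X,Y)$ to $\R^p$.
We write $\Delta:=\hat\theta-\theta^*$ and measure it by
\[
 \|\Delta\|_\Sigma^2:=\Delta^T\Sigma\Delta\quad\mbox{(out-of-sample)},\qquad
 \|\Delta\|_n^2:=\frac1n\|X\Delta\|_2^2\quad\mbox{(in-sample)}.
\]
These determine the losses used in BC theory. The \renyi divergence of
order $\lambda\in(0,1)$ per sample equals
$\lambda\|\Delta\|_n^2/(2\sigma^2)$ in fixed design. In random design it
equals \cite{kawakita16}
\begin{equation}\label{renyi}
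 d_\lambda(p_*,p_{\hat\theta})=\frac{1}{2(1-\lambda)}
 \log\Bigl(1+\frac{\lambda(1-\lambda)\|\Delta\|_\Sigma^2}{\sigma^2}\Bigr).
\end{equation}
The squared Hellinger distance is
$2-2(1+\|\Delta\|_\Sigma^2/(4\sigma^2))^{-1/2}$, which is within universal
constant factors of $\min\{1,\|\Delta\|_\Sigma^2/\sigma^2\}$.

Let $p_\theta(Y|X)$ be the density of $N(X\theta,\sigma^2I_n)$, and let
$p_*:=p_{\theta^*}$. A \emph{two-stage code} consists of a countable set
$\cTheta(X)\subset\R^p$ of codewords and lengths $\ctpen(\ctheta|X)$ with
$\sum_{\ctheta}\exp(-\ctpen(\ctheta|X))\le1$. Both may depend on $X$ in any
measurable way. For $\beta\in(0,1)$, we call the code
\emph{$\beta$-stronger} if $\beta\ctpen$ also satisfies this inequality.
The MDL estimator is
\[
 \ddot\theta:=\arg\min_{\ctheta\in\cTheta(X)}
 \bigl\{-\log p_{\ctheta}(Y|X)+\ctpen(\ctheta|X)\bigr\}.
\]
The function $\tilde p_2(Y|X):=p_{\ddot\theta}(Y|X)\exp(-\ctpen(\ddot\theta|X))$
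is a sub-probability density in $Y$, and the redundancy is
\[
 \Red:=E\log\frac{p_*(Y|X)}{\tilde p_2(Y|X)}
 =E\Bigl[\frac{\|Y-X\ddot\theta\|_2^2}{2\sigma^2}+\ctpen(\ddot\theta|X)\Bigr]-\frac n2 .
\]
Since $\ctpen\ge0$, the training error of an MDL estimator satisfies
\begin{equation}\label{trainred}
 \frac1nE\|Y-X\ddot\theta\|_2^2\le\sigma^2\Bigl(1+\frac{2\,\Red}{n}\Bigr).
\end{equation}
We write $a_+:=\max\{a,0\}$. The letters $c$ and $C$ denote positive
constants, which are universal unless stated otherwise.

\section{Barron and Cover's Theory and Related Work}\label{review}
For a $\beta$-stronger code and $\lambda\le1-\beta$, BC theory
\cite{barroncover91,grunwald07} bounds the fixed-design \renyi risk by
$\Red/n$. If the code does not depend on $X$, it also gives
\begin{equation}\label{bcbound}
 E\,d_\lambda(p_*,p_{\ddot\theta})\le\Red/n .
\end{equation}
Independence of $X$ is Condition 1 of \cite{kawakita16}. The theory has been
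extended to continuous parameters \cite{barronetal08,chatterjee14}, to
general penalties \cite{brinda18} and to other universal codes
\cite{grunwaldmehta19}, and it has been applied to simple networks
\cite{takeishi24}. The extension in \cite{kawakita16} admits a penalty that
depends on $X$, if on typical designs it can be compared with a code that
depends only on the law of $X$. All of these results are upper bounds for
given procedures. They leave open how short a code satisfying
(\ref{bcbound}) can be when $\Sigma$ is unknown.

A second line of work concerns minimax rates over convex sets. The bounds
of Lecu\'e and Mendelson \cite{lecue13} for least squares involve fixed
points of the local Gaussian width. Mendelson \cite{mendelson15} showed
that, up to a negligible remainder, these can be replaced by the smaller
fixed points of local entropy. His procedure is least squares on a net in
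the norm $\|\cdot\|_\Sigma$. It is thus an MDL estimator that satisfies
Condition 1 and requires knowledge of $\Sigma$. Theorem \ref{thm:convex}
shows that one of the width terms returns as soon as a single factor of
$\Sigma$ is unknown.

A third line concerns estimators that overshoot the data. Dicker and
Foster \cite{dicker13} found that principal component regression may be
inconsistent in a one-factor model unless it is multiplied by a scalar
larger than one. Our estimator in Section \ref{sharp} is of their type.
Related effects are known for negative ridge penalties
\cite{kobak20,tsigler23} and inflated interpolators \cite{freeman25}. SGD
can generalize with a large training error in convex optimization
\cite{koren22}, and it can beat gradient descent in linear regression
\cite{wu25}. These results, like \cite{ranade26}, concern particular
families of estimators. Lower bounds that tie the test error of general
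estimators to the training error appear in
\cite{cheng22,ghosh22,cheng26}. They address whether the training error
should lie below the noise level. In our setting it may have to exceed the
noise level by an unbounded factor.

\section{Main Results}\label{results}
We first state the general lower bound. We then discuss its sharpness, an
application, and a matching upper bound.

\subsection{Trade-off between Fixed Design and Random Design}\label{tradeoff}
Fix a nonsingular covariance $\Sigma_0$. Estimators and codes are allowed
to depend on $\Sigma_0$, $\sigma$ and the parameter set.

\begin{definition}[one-factor neighborhood]
\[
 \nbhd(\Sigma_0):=\bigl\{\Sigma_0+uu^T\ \big|\ u\in\R^p,\
 \|u\|_2^2\le2\trace(\Sigma_0)/n\bigr\}.
\]
\end{definition}

For a nonempty compact set $S\subset\R^p$, its Gaussian width is
$w(S):=E\max_{\theta\in S}x^T\theta$ with $x\sim N(0,\Sigma_0)$. Put
\begin{equation}\label{params}
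 r:=\frac{w(S)}{\sqrt n},\qquad
 \rho:=\max_{\theta\in S}\|\theta\|_{\Sigma_0},\qquad
 \kappa:=\frac\rho\sigma+\frac1{\sqrt n},\qquad
 r_*:=\bigl(r-2\kappa(r+2\rho)\bigr)_+ .
\end{equation}
Note that $r_*/r\to1$ if $\kappa\to0$ and $\rho=O(r)$. The lower bound holds
on average over the following prior.

\begin{definition}[prior $\pi_t$]
Let $t\in(0,1]$. Draw $g$ from $N(0,\Sigma_0)$ conditioned on
$\|g\|_2^2\le2\trace(\Sigma_0)$. Set $u:=tg/\sqrt n$ and
$\Sigma:=\Sigma_0+uu^T$, and let $\theta^*$ be a measurably chosen maximizer
of $g^T\theta$ over $S$. The law of $(\theta^*,\Sigma)$ on
$S\times\nbhd(\Sigma_0)$ is denoted by $\pi_t$.
\end{definition}

\begin{theorem}[trade-off]\label{thm:main}
For any $n$, $p$, $\Sigma_0$ and $S$ as above, any $t\in(0,1]$ and any
estimator,
\begin{equation}\label{mainineq}
 E\Bigl(r-\Bigl(t+\frac1t\Bigr)\|\Delta\|_\Sigma-t\|\Delta\|_n\Bigr)_+
 \le2\kappa(r+2\rho),
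\end{equation}
where the expectation is over $\pi_t$ and the data. Let $\Rout$ and $\Rin$ be
the suprema of $E\|\Delta\|_\Sigma^2$ and $E\|\Delta\|_n^2$ over
$(\theta^*,\Sigma)\in S\times\nbhd(\Sigma_0)$. If both are finite, then
\begin{equation}\label{curve}
 4\sqrt{\Rout}\,\bigl(\sqrt{\Rout}+\sqrt{\Rin}\bigr)\ge r_*^2 .
\end{equation}
\end{theorem}

The proof is in Section \ref{proofmain}. Because of the positive part,
(\ref{mainineq}) also bounds the losses in probability, so it applies to the
\renyi and Hellinger losses. For a large parameter set, one applies the
theorem to a subset $S$ of small radius. The next statement is the
counterpart of (\ref{bcbound}).

\begin{corollary}[risk against redundancy]\label{cor:code}
Consider any two-stage code. Let $D$ be the supremum of its redundancy over
$S\times\nbhd(\Sigma_0)$, and let $\Rout$ refer to its MDL estimator. If both
are finite, then
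\begin{equation}\label{codeineq}
 4\sqrt{\Rout}\,\Bigl(\sqrt{\Rout}+\sigma\frac{1+\sqrt{2D}}{\sqrt n}\Bigr)\ge r_*^2 .
\end{equation}
\end{corollary}

See Section \ref{proofcode} for the proof. Suppose that a code has a
guarantee of the form $\Rout\le A\sigma^2(1+D)/n$ for some $A>0$. Then
(\ref{codeineq}) gives
\[
 1+D\ge\frac{nr_*^2}{4(A+\sqrt{3A})\,\sigma^2}.
\]
When $r_*$ is close to $r$, such a guarantee therefore costs a redundancy of
order $w(S)^2/\sigma^2$, no matter how well the labels can be compressed.

\subsection{Sharpness of the Trade-off}\label{sharp}
Let $p\ge n$, $h:=\sqrt{n/p}$, $\Sigma_0=I_p$ and
$S=\{\theta\mid\|\theta\|_2\le r_0h\}$ with $r_0>0$. For fixed $r_0$ and
$\sigma$, we have $r_*\to r_0$ as $n\to\infty$ and $p/n\to\infty$. Let
$\hat v$ be a unit eigenvector for the largest eigenvalue $\ell'$ of
$XX^T/p-I_n$, and put $\hat\ell:=\ell'_+$. For $\gamma\in(0,1]$, define
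\begin{equation}\label{expanded}
 \hat\theta_\gamma:=\frac{X^T\hat v\hat v^TY}{p(\hat\ell+\gamma)}.
\end{equation}
For $\gamma=1$ and $\ell'\ge0$, this is regression on the first principal
component. Smaller $\gamma$ expands it, as in \cite{dicker13}.

\begin{theorem}[sharpness]\label{thm:sharp}
In this setting, let $n\ge5$, $h\le\gamma\le1$ and
$\nu:=\sigma/\sqrt n+r_0\sqrt h$. The estimator $\hat\theta_\gamma$ satisfies
\begin{equation}\label{sharpbounds}
 \sqrt{\Rout}\le\sqrt{\frac n{n-2}}\cdot\frac{r_0\sqrt\gamma}{2}+C\nu,\qquad
 \sqrt{\Rin}\le\frac{r_0(1-\gamma)}{2\sqrt\gamma}+\frac{C\nu}{\gamma}.
\end{equation}
If $p\ge n^3$, then for each $\beta\in(0,1)$ there is also a $\beta$-stronger
two-stage code with redundancy at most $C'\log n$ on $S\times\nbhd(I_p)$.
Here $C'$ depends only on $r_0/\sigma$ and $\beta$.
\end{theorem}

The proof is in Section \ref{proofsharp}. As $\gamma$ ranges over $(0,1]$, the
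pair $(a,b)=(r_0\sqrt\gamma/2,\ r_0(1-\gamma)/(2\sqrt\gamma))$ traces the whole
curve $4a(a+b)=r_0^2$ with $a>0$ and $b\ge0$. Hence no point of
(\ref{curve}) can be improved in the limit $n\to\infty$, $p/n\to\infty$.

For $p\ge n^3$, the choice $\gamma=1$ gives $\Rin=O(1/n)$ and the choice
$\gamma=h$ gives $\Rout=O(1/n)$. The labels can moreover be encoded with
logarithmic redundancy. By each of these measures the problem looks
one-dimensional. Nevertheless, by Corollary \ref{cor:code}, every two-stage
code with redundancy $o(n)$ has $\Rout\ge r_0^2/4-o(1)$.

\subsection{Application to Power-Law Spectra}\label{power}
The same effect occurs on a class whose definition does not involve $n$.
Fix $\alpha\in(1/2,1)$. Let $\mathcal F_p$ be the set of pairs
$(\theta^*,\Sigma)$ such that $\|\theta^*\|_2\le1$ and the eigenvalues
$s_1\ge\cdots\ge s_p>0$ of $\Sigma$ satisfy $s_j\le j^{-\alpha}$.

\begin{theorem}[failure of short codes]\label{thm:power}
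Fix $\alpha\in(1/2,1)$, $\sigma>0$ and $\beta\in(0,1)$. The constants below
depend only on these numbers.
\begin{itemize}
\item[(i)] For all $n$ and $p$, some $\beta$-stronger two-stage code satisfies
$\sup_{\mathcal F_p}\Red/n\le Cn^{-\alpha/(1+\alpha)}\log(2n)$.
\item[(ii)] For all $n$ and $p$, the last iterate of one-pass SGD, started at
zero with step size $cn^{-1/(1+\alpha)}$, satisfies
$\sup_{\mathcal F_p}E\|\Delta\|_\Sigma^2\le Cn^{-\alpha/(1+\alpha)}$.
\item[(iii)] Let $n\to\infty$ and $m_n:=p^{1-\alpha}/n\to\infty$. If a sequence
of estimators satisfies
\begin{equation}\label{fit}
 \sup_{\mathcal F_p}\frac1nE\|Y-X\hat\theta\|_2^2=o(m_n^2),
\end{equation}
then $\sup_{\mathcal F_p}\Pr(\|\Delta\|_\Sigma\ge0.4)\to1$.
\end{itemize}
\end{theorem}

We prove this in Section \ref{proofpower}. Condition (\ref{fit}) allows the
training error to diverge. It holds in each of the following cases.
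\begin{enumerate}
\item The estimator is the MDL estimator of a code with redundancy $O(n)$ on
$\mathcal F_p$. This follows from (\ref{trainred}).
\item The estimator satisfies $\|Y-X\hat\theta\|_2\le\|Y\|_2$. This covers
principal component regression and least squares with any penalty that is
smallest at the origin. The penalty may be nonconvex and may depend on all
the data, for example through column normalization or cross-validation.
\item The estimator takes values in the unit ball. Indeed, Lemmas
\ref{lem:conc} and \ref{lem:gordon} give
$E\|X\|_{\op}^2\le(\sqrt n+\sqrt{\trace\Sigma})^2+1=O(nm_n)$. This covers all
codes with codewords in the parameter set, whatever their length.
\end{enumerate}
By (\ref{renyi}), the worst-case \renyi risk of all these estimators stays
bounded away from zero. In particular, no code of redundancy $o(n)$
satisfies (\ref{bcbound}) throughout $\mathcal F_p$, even with an extra constant
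factor, although codes of redundancy $o(n)$ exist. This does not contradict
\cite{kawakita16}. A valid risk bound for lasso is simply not uniformly small
on $\mathcal F_p$.

\subsection{Optimal Risk of MDL Estimators on Convex Sets}\label{convex}
Let $K\subset\R^p$ be compact and convex with $K=-K$. Put $T:=K-K=2K$ and
$T_\delta:=\{\theta\in T\mid\|\theta\|_{\Sigma_0}\le\delta\}$. We call a set
\emph{$\delta$-separated} if its pairwise distances exceed $\delta$. Let
$M(\delta)$ be the largest size of a $(\delta/32)$-separated subset of
$T_\delta$ in $\|\cdot\|_{\Sigma_0}$. Define
\[
 \varepsilon_n:=\sup\Bigl\{\delta>0\ \Big|\ \log M(\delta)>\frac{n\delta^2}{\sigma^2}\Bigr\},
 \qquad
 \omega_n:=\sup\Bigl\{\delta>0\ \Big|\ w(T_\delta)>\frac{\sqrt n\,\delta}{4}\Bigr\},
\]
with $\sup\emptyset=0$. Up to the choice of constants, $\varepsilon_n$ is the
classical local entropy rate \cite{birge83,mendelson15}, and $\omega_n$ is the
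width parameter called $r_Q$ in \cite{mendelson15}.

\begin{theorem}[optimal risk]\label{thm:convex}
Assume that $\max_{\theta\in K}\|\theta\|_{\Sigma_0}\ge\sigma/\sqrt n$. With
suprema taken over $K\times\nbhd(\Sigma_0)$, both
\[
 \inf_{\hat\theta\in K}\ \sup\ E\min\{\sigma^2,\|\Delta\|_\Sigma^2\}
 \qquad\mbox{and}\qquad
 \inf_{\hat\theta}\ \sup\ E\min\{\sigma^2,\|\Delta\|_\Sigma^2+\|\Delta\|_n^2\}
\]
lie between $c\min\{\sigma^2,\varepsilon_n^2+\omega_n^2\}$ and
$C\min\{\sigma^2,\varepsilon_n^2+\omega_n^2\}$. The first infimum is over
estimators with values in $K$, and the second is over all estimators. For
any $\beta\in(0,1)$, both upper bounds are attained by the MDL estimator of a
$\beta$-stronger code with $\cTheta(X)\subset K$, whose construction does not
use $\Sigma_0$.
\end{theorem}

The proof is in Sections \ref{prooflower} and \ref{proofupper}. The first
quantity, divided by $\sigma^2$, is thus the order of the best Hellinger risk
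of an MDL estimator with parameter space $K$. One code attains it around
every $\Sigma_0$ that meets the assumption.

For example, let $K$ be the unit ball, $\Sigma_0=\mathrm{diag}(j^{-\alpha})$
with $0<\alpha<1$, and $p\ge n$. The width of $T$ is at most
$2\sqrt{\trace\Sigma_0}$, and $T$ contains a $\|\cdot\|_{\Sigma_0}$-ball of radius
$2p^{-\alpha/2}$. Hence $\omega_n^2$ is of order $p^{1-\alpha}/n$. It grows with
the dimension, in contrast to the rate in Theorem \ref{thm:power}(ii).

\section{Proofs of Theorems and Corollary}\label{proofs}
We use the following change of measure twice. The argument is standard;
see, for example, \cite{russo16}.

\begin{lemma}\label{lem:change}
Let $P$ be a probability measure and $Q$ a measure of mass at most one. If
$\phi\ge0$ satisfies $\int e^{s\phi}dQ\le\exp(0.4s+s^2/2)$ for all $s>0$, then
\[
 E_P\phi\le0.4+\sqrt{2\KL(P,Q)},\qquad\KL(P,Q):=E_P\log\frac{dP}{dQ}.
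\]
\end{lemma}
\begin{proof}
Jensen's inequality gives $sE_P\phi-\KL(P,Q)\le\log\int e^{s\phi}dQ$. Divide by
$s$ and optimize over $s$.
\end{proof}

The positive part of a standard normal variable satisfies the hypothesis, by
Lemma \ref{lem:conc} and $1/\sqrt{2\pi}<0.4$.

\subsection{Proof of Theorem \ref{thm:main}}\label{proofmain}
The features reveal only a noisy version of the factor $u$. An estimator
that is correlated with $u$ must therefore be correlated with the noise in
the training features as well. This mechanism also underlies tracing attacks
in data privacy \cite{dwork15}.

\begin{proof}
Replace $X$ by $X\Sigma_0^{-1/2}$, each $\theta$ by $\Sigma_0^{1/2}\theta$, and
$g$ by $\Sigma_0^{-1/2}g$. This changes none of the quantities in
(\ref{mainineq}). We may thus assume that $\Sigma_0=I_p$, that
$\|\theta\|_2\le\rho$ on $S$, and that $g$ is a standard normal vector
conditioned on an event. By Markov's inequality, this event has probability
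at least $1/2$.

Let $w:=w(S)$ and $H(g):=\max_{\theta\in S}g^T\theta=g^T\theta^*$. The function
$H$ is $\rho$-Lipschitz. Without the conditioning it has mean $w$ and variance
at most $\rho^2$, so that $E(w-H)_+=E|w-H|/2\le\rho/2$. The conditioning at most
doubles the expectation of a nonnegative variable. Hence, under $\pi_t$,
\begin{equation}\label{Hconc}
 E(w-H(g))_+\le\rho,\qquad E(w-H(g))^2\le2\rho^2 .
\end{equation}

\emph{Step 1: a vector hidden from the features.}
Realize the design as $X=zu^T+W$, where $z\in\R^n$ and $W\in\R^{n\times p}$ have
independent standard normal entries and are independent of $g$. Put
\[
 q:=\frac{\|z\|_2^2}{n},\qquad v:=\frac z{\|z\|_2},\qquad\tau:=t\sqrt q,\qquad
 \zeta:=W^Tv,\qquad G:=\frac{g-\tau\zeta}{\sqrt{1+\tau^2}} .
\]
Given $z$, the vector $\zeta$ is standard normal and independent of $g$ and of
$(I_n-vv^T)W$. Moreover,
\begin{equation}\label{decomp}
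 X^Tv=\tau g+\zeta,\qquad(I_n-vv^T)X=(I_n-vv^T)W .
\end{equation}

Let $P_z$ be the conditional law of $(g,W,Y)$ given $z$. Let $Q_z$ be the law
under which $g$ is standard normal without conditioning, $W$ is as before,
and $Y\sim N(twz/\sqrt n,\sigma^2I_n)$ is independent of $(g,W)$. Under $Q_z$,
the vectors $\tau g+\zeta$ and $g-\tau\zeta$ are jointly Gaussian and
uncorrelated. By (\ref{decomp}), $G$ is then standard normal and independent
of $(X,Y)$. Therefore
\[
 \phi:=(G^T\hat\theta)_+/\|\hat\theta\|_2\qquad(\phi:=0\mbox{ if }\hat\theta=0)
\]
satisfies the hypothesis of Lemma \ref{lem:change} under $Q_z$.

Since $X\theta^*=tH(g)z/\sqrt n+W\theta^*$, the chain rule and (\ref{Hconc}) give
\begin{equation}\label{klbound}
 2\KL(P_z,Q_z)\le2\log2+
 \frac{t^2q\,E(H(g)-w)^2+nE\|\theta^*\|_2^2}{\sigma^2}
 \le2\log2+\frac{(2q+n)\rho^2}{\sigma^2}.
\end{equation}
Let $\Lambda:=\phi\sqrt{(1+q)/n}$. We apply Lemma \ref{lem:change} given $z$, and
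then the Cauchy--Schwarz inequality with $Eq=1$. This yields
\begin{equation}\label{Lambda}
 E\Lambda\le\sqrt{\frac2n}\Bigl(0.4+\sqrt{2\log2+(n+2)\rho^2/\sigma^2}\Bigr)
 \le2.5\,\kappa .
\end{equation}

\emph{Step 2: a pointwise inequality.}
Put
\[
 a:=\|\Delta\|_\Sigma,\qquad b:=\frac{(v^TX\Delta)_+}{\sqrt n}\le\|\Delta\|_n,
 \qquad Z:=\Bigl(t+\frac1t\Bigr)a+tb .
\]
Since $a^2=\|\Delta\|_2^2+(u^T\Delta)^2$, we have $|g^T\Delta|\le\sqrt n\,a/t$ and
$\|\hat\theta\|_2\le\rho+a$. Let $G':=(g-\tau\zeta)/\sqrt n$. The first identity
in (\ref{decomp}) gives $\sqrt n\,G'=(1+\tau^2)g-\tau X^Tv$, and hence
\[
 -G'^T\Delta\le\Bigl(\frac1t+tq\Bigr)a+t\sqrt q\,b\le\bigl(1+(q-1)_+\bigr)Z .
\]
Next, $\tau^2\le q$ and $a\le Z/2$ imply
\[
 G'^T\hat\theta\le(\rho+a)\Lambda\le\rho\Lambda+Z\Lambda/2 .
\]
Finally,
\[
 G'^T\theta^*=\frac{H(g)-\tau\zeta^T\theta^*}{\sqrt n}\ge r-U,\qquad
 U:=\frac{(w-H(g))_++\tau(\zeta^T\theta^*)_+}{\sqrt n}.
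\]
Because $\theta^*=\hat\theta-\Delta$, these three bounds combine to
\[
 r-Z\le U+\rho\Lambda+Z\bigl((q-1)_++\Lambda/2\bigr).
\]
When the left side is positive, we may replace $Z$ by $r$ on the right side.
Thus
\[
 (r-Z)_+\le U+\rho\Lambda+r\bigl((q-1)_++\Lambda/2\bigr).
\]

\emph{Step 3: expectations.}
The vector $\zeta$ is independent of $(z,\theta^*)$. So (\ref{Hconc}) gives
$EU\le1.4\rho/\sqrt n$. Also $E(q-1)_+=E|q-1|/2\le0.71/\sqrt n$. Together with
(\ref{Lambda}), we obtain
\begin{equation}\label{strong}
 E(r-Z)_+\le\kappa(3.9\rho+1.96r)\le2\kappa(r+2\rho).
\end{equation}
This implies (\ref{mainineq}), since $b\le\|\Delta\|_n$.

It also implies $EZ\ge r_*$. Suppose that $Ea\le\bar a$ and $Eb\le\bar b$ under
every $\pi_t$. Then $r_*\le\bar a/t+t(\bar a+\bar b)$ for all $t\in(0,1]$. Take
$t^2=\bar a/(\bar a+\bar b)$, or let $t\to0$ if $\bar a=0$. We get
\begin{equation}\label{abcurve}
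 r_*^2\le4\bar a(\bar a+\bar b).
\end{equation}
The choice $\bar a=\sqrt{\Rout}$, $\bar b=\sqrt{\Rin}$ gives (\ref{curve}).
\end{proof}

We remark that the law of the labels entered only through (\ref{klbound}).
Theorem \ref{thm:main} therefore holds, with the same proof, whenever $y$ given
$x$ has a law $F_{x^T\theta^*}$ with $\KL(F_a,F_b)\le(a-b)^2/(2\sigma^2)$. One
lets $y_i\sim F_{twz_i/\sqrt n}$ under $Q_z$. Logistic regression is an example,
with $\sigma=2$.

\subsection{Proof of Corollary \ref{cor:code}}\label{proofcode}
The point is that (\ref{strong}) involves the in-sample error along the single
direction $v$.

\begin{proof}
We keep the notation above and set
$\psi:=(v^T(X\ddot\theta-Y))_+/\sigma$. For fixed $(g,z,W)$ and $s>0$, Kraft's
inequality gives
\[
 \int\tilde p_2(Y|X)e^{s\psi}dY
 \le\sum_{\ctheta\in\cTheta(X)}e^{-\ctpen(\ctheta|X)}
 \int p_{\ctheta}(Y|X)\,e^{s(v^T(X\ctheta-Y))_+/\sigma}dY
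 \le e^{0.4s+s^2/2}.
\]
Apply Lemma \ref{lem:change} to the joint law $P$ of $(g,z,W,Y)$ and the measure
$Q$ obtained from it by replacing $p_*(Y|X)$ with $\tilde p_2(Y|X)$. Here
$\KL(P,Q)$ is the average redundancy under $\pi_t$, which is at most $D$. Hence
$E\psi\le0.4+\sqrt{2D}$. Since $X\Delta=(X\ddot\theta-Y)+\sigma\xi$, we get
$Eb\le\sigma(0.8+\sqrt{2D})/\sqrt n$ for every $t$. Now use (\ref{abcurve}).
\end{proof}

\subsection{A Code on the Principal Components}
The short codes in Theorems \ref{thm:sharp} and \ref{thm:power} come from one
construction.

\begin{lemma}\label{lem:pc}
Let $1\le k\le\min\{n,p\}$, and let $\Pi$ be the projection onto the span of the
$k$ leading left singular vectors $v_1,\dots,v_k$ of $X$. There is a
$\beta$-stronger two-stage code such that, for all $(\theta^*,\Sigma)$,
\[
 \Red\le\frac{E\|(I_n-\Pi)X\theta^*\|_2^2}{2\sigma^2}+\frac k2
 +\frac k\beta\Bigl(\log3+2\log\bigl(1+\sqrt n\|\theta^*\|_\Sigma/\sigma\bigr)\Bigr).
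\]
\end{lemma}
\begin{proof}
The matrix $X$ has rank $\min\{n,p\}$ almost surely. Let $X^+$ be its
pseudo-inverse. To each $(i_1,\dots,i_k)\in\mathbb Z^k$ assign the codeword
$\ctheta=\sigma X^+\sum_ji_jv_j$ and the length
$\beta^{-1}\sum_j\log(3(1+|i_j|)^2)$. The code is $\beta$-stronger because
$\sum_{i\in\mathbb Z}(1+|i|)^{-2}<3$.

For any codeword $\ctheta$ chosen as a function of $(X,\theta^*)$, the minimizing
property of $\ddot\theta$ gives
\[
 \Red\le E\bigl[\|X(\ctheta-\theta^*)\|_2^2/(2\sigma^2)+\ctpen(\ctheta|X)\bigr].
\]
Obtain $i_j$ by rounding $v_j^TX\theta^*/\sigma$ toward zero. Then
$\|X\ctheta-\Pi X\theta^*\|_2^2\le k\sigma^2$ and
$|i_j|\le\|X\theta^*\|_2/\sigma$. Jensen's inequality finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}\label{proofsharp}
\begin{proof}
Let $\Sigma=I_p+uu^T$, and let $e$ be a unit vector with $u=\|u\|_2e$. In this
proof we put $f:=Xe$ and $W:=X(I_p-ee^T)$. Then
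\[
 \frac{XX^T}{p}-I_n=\frac{ff^T}{p}+\Xi,\qquad\Xi:=\frac{WW^T}{p}-I_n .
\]
The matrix $WW^T$ is Wishart with $p-1$ degrees of freedom. By Lemma
\ref{lem:gram}, $\eta:=\|\Xi\|_{\op}$ has $L^8$ norm at most $Ch$.

Weyl's inequality gives $|\ell'-\|f\|_2^2/p|\le\eta$, and so
$|\hat\ell-\ell'|\le\eta$. With $\Pi:=\hat v\hat v^T$, we have
$\|\Pi f\|_2^2/p=\ell'-\hat v^T\Xi\hat v$. It follows that
$\|\Pi f\|_2^2\le p(\hat\ell+\eta)$ and $\|(I_n-\Pi)f\|_2^2\le2p\eta$. Write
$X\theta^*=m+W\theta^*$ with $m:=(e^T\theta^*)f$. Since
$|e^T\theta^*|\le r_0\sqrt{n/p}$,
\begin{equation}\label{mbounds}
 \|\Pi m\|_2\le r_0\sqrt n\,\bigl(\hat\ell^{1/2}+\eta^{1/2}\bigr),\qquad
 \|(I_n-\Pi)m\|_2\le r_0\sqrt{2n\eta}.
\end{equation}

Define
\[
 J:=r_0\sqrt\eta+\frac{\|W\theta^*\|_2+\sigma|\hat v^T\xi|}{\sqrt n},\qquad
 A:=\frac{r_0}{2\sqrt\gamma}+\frac J\gamma,\qquad d:=\hat\ell+\gamma .
\]
The $L^8$ norm of $J$ is at most $C\nu$. Because $h\le\gamma$, the $L^8$ norm of
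$hA$ and the $L^4$ norm of $\eta A$ are also at most $C\nu$.

By (\ref{mbounds}), we can shrink $\Pi m$ to a vector $m'$ with
$\|m'\|_2\le r_0(n\hat\ell)^{1/2}$ and $\|m'-\Pi m\|_2\le r_0\sqrt{n\eta}$. Then
\[
 \|\Pi Y-m'\|_2\le\sqrt nJ,\qquad\|m-m'\|_2\le3\sqrt nJ,\qquad
 \|X\theta^*-m'\|_2\le3\sqrt nJ .
\]
From $d\ge2(\hat\ell\gamma)^{1/2}$ and $d\ge\gamma$, we also get
\[
 \|m'\|_2/d\le r_0\sqrt n/(2\sqrt\gamma),\qquad\|\Pi Y\|_2/d\le\sqrt nA .
\]

\emph{In-sample error.} We have $X\hat\theta_\gamma=(1+\ell')\Pi Y/d$ and
$(1+\hat\ell)/d=1+(1-\gamma)/d\le1/\gamma$. Therefore
\[
 \|\Delta\|_n\le\frac{r_0(1-\gamma)}{2\sqrt\gamma}+\frac J\gamma+3J+\eta A .
\]
Taking $L^2$ norms gives the second bound in (\ref{sharpbounds}).

\emph{Out-of-sample error.} The variable
$\chi^2:=\|f\|_2^2/(1+\|u\|_2^2)$ is chi-squared with $n$ degrees of freedom, and
\begin{equation}\label{outsplit}
 \|\Delta\|_\Sigma\le\frac{\|fe^T\Delta\|_2}{\chi}
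 +\|(I_p-ee^T)\hat\theta_\gamma\|_2+\|\theta^*\|_2 .
\end{equation}
We have $fe^T\theta^*=m$ and
$fe^T\hat\theta_\gamma=ff^T\Pi Y/(pd)=(\ell'I_n-\Xi)\Pi Y/d$. Since
$\hat\ell/d=1-\gamma/d$,
\[
 \frac{\|fe^T\Delta\|_2}{\sqrt n}\le\frac{r_0\sqrt\gamma}{2}+4J+2\eta A .
\]
Now $E[n/\chi^2]=n/(n-2)$, and $E[n^2/\chi^4]\le25/3$ for $n\ge5$. By H\"older's
inequality, the first term of (\ref{outsplit}) has $L^2$ norm at most
$\sqrt{n/(n-2)}\,r_0\sqrt\gamma/2+C\nu$. The second term equals
$\|W^T\Pi Y\|_2/(pd)\le\sqrt{1+\eta}\,hA$, whose $L^2$ norm is at most $C\nu$. The
third is at most $r_0h\le\nu$. This proves the first bound in
(\ref{sharpbounds}).

\emph{The code.} If $p\ge n^3$, then $nh\le1$, and (\ref{mbounds}) gives
$E\|(I_n-\Pi)X\theta^*\|_2^2\le Cr_0^2$. On $S\times\nbhd(I_p)$ we have
$\|\theta^*\|_\Sigma^2\le r_0^2h^2(1+2p/n)\le3r_0^2$. Apply Lemma \ref{lem:pc} with
$k=1$.
\end{proof}

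\subsection{Proof of Theorem \ref{thm:power}}\label{proofpower}
Here constants may depend on $\alpha$, $\sigma$ and $\beta$. In (i) and (ii) we
analyze the procedures in an eigenbasis of $\Sigma$. The procedures themselves
do not use this basis.

\begin{proof}[Proof of (i)]
Use Lemma \ref{lem:pc} with $k=\min\{\lceil n^{1/(1+\alpha)}\rceil,p\}$. Since
$\|\theta^*\|_\Sigma\le1$, it suffices to show that
$E\|(I_n-\Pi)X\theta^*\|_2^2\le Cn^{1/(1+\alpha)}$. The left side is zero if
$k=\min\{n,p\}$, so assume $k<\min\{n,p\}$.

Split $X=(X_1,X_2)$ and $\theta^*=(\theta_1^*,\theta_2^*)$ after the $k$th
coordinate. Let $\bar s:=\sum_{j>k}s_j$ and
$\eta:=\|X_2X_2^T-\bar sI_n\|_{\op}$. As $\sum_{j>k}s_j^2\le Ck^{1-2\alpha}$ and
$k\le n$, Lemma \ref{lem:gram} gives $E\eta\le Cnk^{-\alpha}$.

The rank of $X_1X_1^T$ is at most $k$, so the $(k+1)$th eigenvalue of $XX^T$ is at
most $\bar s+\eta$. For a unit vector $v$ with $\Pi v=0$, it follows that
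\[
 \|X_1^Tv\|_2^2=v^TXX^Tv-v^TX_2X_2^Tv\le2\eta .
\]
Thus $\|(I_n-\Pi)X_1\theta_1^*\|_2^2\le2\eta$. Also
$E\|X_2\theta_2^*\|_2^2\le nk^{-\alpha}$. The claim follows from
$nk^{-\alpha}\le n^{1/(1+\alpha)}$.
\end{proof}

\begin{proof}[Proof of (ii)]
We use the usual second-moment recursion for SGD; see, for example,
\cite{zou21}. Let $k:=n^{1/(1+\alpha)}$ and $\mu:=c/k$ with $c\le1/2$. The iterates
are $\theta^{(0)}=0$ and
$\theta^{(i)}=\theta^{(i-1)}+\mu x_i(y_i-x_i^T\theta^{(i-1)})$. Put
$e_{ij}:=E(\theta^{(i)}_j-\theta^*_j)^2$ and $R_i:=\sum_js_je_{ij}$.

For symmetric $B$, we have $E[xx^TBxx^T]=2\Sigma B\Sigma+\trace(\Sigma B)\Sigma$.
This gives
\[
 e_{ij}=(1-2\mu s_j+2\mu^2s_j^2)e_{i-1,j}+\mu^2s_j(R_{i-1}+\sigma^2).
\]
The first coefficient lies in $[0,1-\mu s_j]$, because $\mu s_j\le1/2$. Iterating,
we get for $1\le i\le n$
\[
 R_i\le\min\Bigl\{1,\frac1{\mu i}\Bigr\}+V\Bigl(\sigma^2+\max_{l<i}R_l\Bigr),\qquad
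 V:=\sum_j\min\{\mu s_j,\ n\mu^2s_j^2\}.
\]
Splitting the sum at $j=\lceil k\rceil$ shows that
$V\le C(\mu k^{1-\alpha}+n\mu^2k^{1-2\alpha})=C(c+c^2)k^{-\alpha}$. Choose $c$ so
small that $V\le k^{-\alpha}/2$. Since $R_0\le1$, induction gives $R_i\le2+\sigma^2$
for all $i\le n$. Hence
\begin{equation}\label{sgd}
 R_i\le\frac{k}{ci}+(1+\sigma^2)k^{-\alpha}\qquad(1\le i\le n).
\end{equation}
Take $i=n$, and note that $k/n=k^{-\alpha}=n^{-\alpha/(1+\alpha)}$.
\end{proof}

\begin{proof}[Proof of (iii)]
Apply Theorem \ref{thm:main} with $\Sigma_0=p^{-\alpha}I_p$, the unit ball as $S$,
and $t=1/(2\sqrt{m_n})$. Under $\pi_t$ we have
$\|u\|_2^2\le2t^2\trace(\Sigma_0)/n=1/2$. For large $n$, the largest eigenvalue of
$\Sigma$ is thus at most $1$, and the others equal $p^{-\alpha}$. Hence $\pi_t$ is
supported on $\mathcal F_p$.

Here $\rho=p^{-\alpha/2}\to0$ and $\kappa\to0$. Also $r=(1+o(1))\sqrt{m_n}$, so
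$tr\to1/2$. Multiplying (\ref{mainineq}) by $t$ yields
\[
 E\bigl(tr-(1+t^2)\|\Delta\|_\Sigma\bigr)_+\le t^2E\|\Delta\|_n+o(1).
\]
By (\ref{fit}) and $X\Delta=(X\hat\theta-Y)+\sigma\xi$, we have
$E\|\Delta\|_n=o(m_n)$. The right side therefore tends to zero. For large $n$,
the integrand on the left is at least $0.05$ whenever $\|\Delta\|_\Sigma<0.4$. So
the probability of this event under $\pi_t$ tends to zero.
\end{proof}

\subsection{Proof of Theorem \ref{thm:convex}: Lower Bounds}\label{prooflower}
We begin with three observations, which are also used for the upper bound.

First, $sT_\delta\subset T_{s\delta}$ for $s\in(0,1]$. Hence $M(\delta)$ and
$w(T_\delta)/\delta$ are nonincreasing. The inequalities that define
$\varepsilon_n$ and $\omega_n$ therefore hold below these values and fail above
them.

Second, let $\delta=2\sigma/\sqrt n$. By assumption, $T_\delta$ contains a segment
of length $2\delta$. Thus $M(\delta)\ge64>e^4$, and
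\begin{equation}\label{epsmin}
 \varepsilon_n\ge2\sigma/\sqrt n .
\end{equation}

Third, let $\Sigma=\Sigma_0+uu^T$ and
$A_\delta:=\{\theta\in T\mid\|\theta\|_\Sigma\le\delta\}$. Then
$A_\delta\subset T_\delta$, and $|u^T\theta|\le\delta$ on $A_\delta$. A vector
$x\sim N(0,\Sigma)$ is the sum of an $N(0,\Sigma_0)$ vector and a standard normal
multiple of $u$. Hence
\begin{equation}\label{widthu}
 E\max_{\theta\in A_\delta}x^T\theta\le w(T_\delta)+\delta .
\end{equation}

\begin{proof}
\emph{Entropy term.} Let $\sigma/\sqrt n\le\delta<\varepsilon_n$ and
$\Sigma=\Sigma_0$. Halving a largest separated subset of $T_\delta$ gives
$M(\delta)\ge3$ points of $K$, with mutual distances above $\delta/64$. For each of
them, the divergence of the data law from that under $\theta^*=0$ is at most
$n\delta^2/(8\sigma^2)<\frac18\log M(\delta)$. By Fano's inequality, for one of
these points we have $\|\Delta\|_\Sigma\ge\delta/128$ with probability at least
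$7/8-\log2/\log3>0.24$. So both quantities in the theorem are at least
$c\min\{\sigma^2,\varepsilon_n^2\}$. By (\ref{epsmin}), this completes the lower
bounds if $n<144^2$.

\emph{Width term.} Let $n\ge144^2$ and $0<\delta<\min\{\omega_n,\sigma/72\}$. It
suffices to bound both quantities below by $c\delta^2$. Apply Theorem
\ref{thm:main} to $S:=T_\delta/2\subset K$. Then $\rho\le\delta/2$,
$r>\delta/8\ge\rho/4$ and $\kappa\le1/72$. The right side of (\ref{mainineq}) is
therefore at most $r/4$.

For the second quantity, take $t=1$. By Markov's inequality,
$2\|\Delta\|_\Sigma+\|\Delta\|_n\ge r/2$ with probability at least $1/2$. On this
event, $\|\Delta\|_\Sigma^2+\|\Delta\|_n^2\ge r^2/20\ge\delta^2/1280$.

For the first quantity, take $t=1/72$ and suppose that $\hat\theta\in K$. Let
$B:=\max_{\theta\in A_\delta}\|\theta\|_n$. Lemma \ref{lem:gordon} and (\ref{widthu})
give $EB\le2\delta+2r\le18r$, so $tEB\le r/4$. On the event
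$\|\Delta\|_\Sigma\le\delta/2400$, we have $\Delta\in A_\delta$ and
$(t+1/t)\|\Delta\|_\Sigma\le r/4$. Hence, on this event,
\[
 \frac{3r}{4}\le\Bigl(r-\Bigl(t+\frac1t\Bigr)\|\Delta\|_\Sigma-t\|\Delta\|_n\Bigr)_++tB .
\]
The right side has expectation at most $r/2$. Thus
$\|\Delta\|_\Sigma>\delta/2400$ with probability at least $1/3$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:convex}: Upper Bound}\label{proofupper}
The code is uniform on a net in the empirical norm. Its fixed-design analysis
follows the classical local entropy argument \cite{birge83}. For the use of
empirical nets in random design, see \cite{rakhlin17}.

\begin{proof}
\emph{The code.} Let $\hat M(\delta)$ be the largest size of a $\delta$-separated
subset of $\{\theta\in T\mid\|\theta\|_n\le4\delta\}$ in $\|\cdot\|_n$. Let
$\hat\delta$ be the smallest number of the form $2^j\sigma/\sqrt n$, $j\ge0$, such
that $\log\hat M(\hat\delta)\le n\hat\delta^2/\sigma^2$. It exists because
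$\hat M\le9^n$. Select a $\hat\delta$-separated set $\cTheta(X)$ greedily from a
fixed dense sequence in $K$. This set is finite, and every point of $K$ is
within $\hat\delta$ of it in $\|\cdot\|_n$. Put
$\ctpen:=\beta^{-1}\log|\cTheta(X)|$.

\emph{Fixed design.} Condition on $X$ and measure distances in $\|\cdot\|_n$. Let
$s\ge1$ and $\theta\in K$. An $s\hat\delta$-separated subset of $K$ within
$4s\hat\delta$ of $\theta$ has at most $\hat M(\hat\delta)$ points, as one sees by
subtracting $\theta$ and dividing by $s$. A maximal separated set is a cover. So,
by iteration, at most $\hat M(\hat\delta)^{j+1}$ codewords lie within
$4^{j+1}\hat\delta$ of $\theta^*$.

Fix a codeword at distance $d_1\le\hat\delta$ from $\theta^*$. A codeword at
distance $d>d_1$ fits $Y$ at least as well with probability at most
\[
 \exp\Bigl(-\frac{n(d^2-d_1^2)^2}{8\sigma^2(d+d_1)^2}\Bigr)
 =\exp\Bigl(-\frac{n(d-d_1)^2}{8\sigma^2}\Bigr).
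\]
Since $n\hat\delta^2/\sigma^2\ge1$, the union bound gives, for $j\ge2$,
\[
 \Pr\bigl(4^j\hat\delta<\|\Delta\|_n\le4^{j+1}\hat\delta\,\big|\,X\bigr)
 \le\exp\Bigl(\frac{n\hat\delta^2}{\sigma^2}\Bigl(j+1-\frac{(4^j-1)^2}{8}\Bigr)\Bigr)
 \le\exp(-4^j).
\]
Summing over $j$, we obtain
\begin{equation}\label{fixedrisk}
 E\bigl[\|\Delta\|_n^2\,\big|\,X\bigr]\le C\hat\delta^2 .
\end{equation}

\emph{Random design.} Let $\delta:=2\max\{\varepsilon_n,\omega_n\}$. By
(\ref{epsmin}) and the truncation at $\sigma^2$, we may assume $n\ge256$. By
(\ref{widthu}), the width of $A_\delta$ under $\Sigma$ is at most
$(\sqrt n/4+1)\delta$. Lemma \ref{lem:gordon} then gives
\[
 E\min_{\theta\in T,\ \|\theta\|_\Sigma=\delta}\|\theta\|_n\ge\frac{5\delta}{8},\qquad
 E\max_{\theta\in A_\delta}\|\theta\|_n\le\frac{3\delta}{2}.
\]
The first statement is not needed if its index set is empty. By Lemma
\ref{lem:conc}, with probability at least $1-2e^{-n/128}$ the minimum is at least
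$\delta/2$ and the maximum is at most $2\delta$. Call this event $\Omega$. It
depends only on $X$. Since $T$ is star-shaped, on $\Omega$ we have
\begin{equation}\label{isom}
 \|\theta\|_\Sigma\le\max\{\delta,2\|\theta\|_n\},\qquad
 \|\theta\|_n\le2\max\{\delta,\|\theta\|_\Sigma\}\qquad\mbox{for all }\theta\in T .
\end{equation}

We claim that $\hat\delta<8\delta$ on $\Omega$. Let $\delta'\in[4\delta,8\delta)$ be of
the form $2^j\sigma/\sqrt n$, and take a set attaining $\hat M(\delta')$. By
(\ref{isom}), its points satisfy $\|\theta\|_\Sigma\le8\delta'$. Applying
(\ref{isom}) to $(\theta-\theta')/2\in T$ shows that distinct points satisfy
$\|\theta-\theta'\|_\Sigma>\delta'/2$.

Divide the range $[-8\delta',8\delta']$ of $u^T\theta$ into $64$ intervals of length
$\delta'/4$. Two points whose values fall in the same interval satisfy
\[
 \|\theta-\theta'\|_{\Sigma_0}^2>\frac{\delta'^2}{4}-\frac{\delta'^2}{16}
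 >\Bigl(\frac{8\delta'}{32}\Bigr)^2 .
\]
Hence $\hat M(\delta')\le64M(8\delta')\le64M(\delta)$, and
\[
 \log\hat M(\delta')\le\log64+n\delta^2/\sigma^2\le n\delta'^2/\sigma^2 .
\]
This proves the claim.

Since $\Delta\in T$, (\ref{fixedrisk}) and (\ref{isom}) now give
\[
 E\min\{\sigma^2,\|\Delta\|_\Sigma^2+\|\Delta\|_n^2\}
 \le C\delta^2+2\sigma^2e^{-n/128}.
\]
By (\ref{epsmin}), the last term is also at most $C\delta^2$. As
$\ddot\theta\in K$, this bounds both quantities in the theorem.
\end{proof}

\section{Conclusion}\label{conclusion}
In Gaussian linear regression with unknown covariance, accuracy on the
training features and accuracy on new features obey a sharp trade-off,
governed by the Gaussian width. The difficulty that Kawakita and Takeuchi met
in extending BC theory thus belongs to the problem and not only to the proof.
On some learnable and compressible classes, no short two-stage code gives a
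uniformly consistent estimator. On symmetric convex sets, the width term is
the only price beyond the entropy rate, up to constants and for truncated
losses.

The lower bounds concern a single coefficient vector that must serve both on
the whole sample and on new data. They do not cover nonlinear predictors, or
codes that use different vectors for different labels. For instance, encoding
$y_i$ with the SGD iterate $\theta^{(i-1)}$ has redundancy
$\sum_{i<n}R_i/(2\sigma^2)$. By (\ref{sgd}), this is $O(n^{1/(1+\alpha)}\log n)$ on
$\mathcal F_p$, and the last iterate predicts well. On this class, therefore,
the predictive form of the MDL principle succeeds where the two-stage form
fails. It remains open to determine, for general $K$, the minimax out-of-sample
risk over $\nbhd(\Sigma_0)$ when the estimator is not restricted at all.

\appendix[Gaussian Inequalities]
\begin{lemma}[concentration; see \cite{blm13}]\label{lem:conc}
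If $F$ is an $L$-Lipschitz function of a standard normal vector, then
$E\exp(s(F-EF))\le\exp(s^2L^2/2)$ for all real $s$. In particular,
$\mathrm{Var}(F)\le L^2$ and $\Pr(F-EF\ge x)\le\exp(-x^2/(2L^2))$ for $x>0$.
\end{lemma}

\begin{lemma}[Gordon \cite{gordon88}]\label{lem:gordon}
Let $X$ have $n$ independent $N(0,\Sigma)$ rows. Let $A$ be nonempty and compact,
and put $w_A:=E\max_{\theta\in A}x^T\theta$ with $x\sim N(0,\Sigma)$. Then
\[
 E\max_{\theta\in A}\|X\theta\|_2\le\sqrt n\max_{\theta\in A}\|\theta\|_\Sigma+w_A .
\]
If $\|\theta\|_\Sigma=\delta$ on $A$, then also
$E\min_{\theta\in A}\|X\theta\|_2\ge(\sqrt n-1)\delta-w_A$.
\end{lemma}

\begin{lemma}\label{lem:gram}
Let $Z$ have $n$ rows and independent entries, those of column $j$ being
$N(0,s_j)$. Then $\|ZZ^T-(\sum_js_j)I_n\|_{\op}$ has $L^8$ norm at most
$C\bigl((n\sum_js_j^2)^{1/2}+n\max_js_j\bigr)$.
\end{lemma}
\begin{proof}
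At a fixed unit vector, the quadratic form of this matrix is distributed as
$\sum_js_j(N_j^2-1)$ with independent standard normal $N_j$. By
\cite[Lemma 1]{laurent00}, its absolute value exceeds
$2(x\sum_js_j^2)^{1/2}+2x\max_js_j$ with probability at most $2e^{-x}$. The
operator norm is at most twice the maximum absolute value over a $1/4$-net of
the sphere, and there is such a net of size at most $9^n$. Take a union bound
with $x=n\log9+y$ and integrate over $y>0$.
\end{proof}

\end{document}
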